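\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PEQA}{\texttt{PEQA}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Bias and Precision in Peer-grading: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The \PEQA\ mechanism of Chakraborty, Jindal, and Nath is designed for
peer-graders who gain when their classmates lose marks. Its main theorem says
that a grader's expected utility is independent of her bias and strictly
increasing in her reliability, if her weights on the others' scores sum to at
most one. We give a short proof in their model (location-scale noise with a
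density and full support, finite expected utilities). With the grader's
standardized noise held fixed, one identity shows that her bias cancels, and that
more reliability moves every score she influences toward the true score without
crossing it. The proof computes no integral, and it yields bias independence and
weak monotonicity for the realized utility too. It applies when accuracy rewards
are measured against the true score, whether or not they are set to zero in case
of over-marking. We also show that monotonicity can fail if an unchallenged score
replaces the true score in the leave-one-out rewards. That is a literal reading
of the original algorithm, but not the one used in its proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large courses often ask students to mark one another's exams. Students who
compete for rank then have a reason to mark harshly, and little reason to mark
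carefully. \citet{cjn} answer this problem with \emph{Peer Evaluation with
Quality Assurance} (\PEQA). The instructor marks a few papers, called
\emph{probes}, and uses them to estimate the bias and the reliability (inverse
variance) of each grader. Every other paper receives a weighted average of
de-biased reports, and each grader is paid for the accuracy that she adds.

Their main theorem has two parts. A grader's expected utility does not depend on
her bias. It also increases strictly with her reliability, as long as her weights
on the scores of her peers sum to at most one. Both claims are \emph{ex post}:
they are made for all true scores and all reports of the other graders.

The original proof has four steps and analyzes grades and payments separately.
For the grades, it integrates the post-regrading score against the prior density
of the true score and changes variables. For the payments, it finds the range of
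true scores on which the reward is non-zero, and then expands the error a second
time. We show that one identity replaces all of these calculations. In the
original model, which we recall in Sections~\ref{sec:model}--\ref{sec:peqa}, we
obtain the following.
\begin{itemize}[noitemsep,leftmargin=*]
 \item A short, self-contained proof of the theorem, including the strict
 inequality (Theorem~\ref{thm:main}). It never averages over true scores, so it
 gives the ex-post statement directly. It treats at once three conventions for
 the accuracy reward found in the original work (Definition~\ref{def:reward}).
 \item A stronger conclusion under the same assumptions: for each realization of
 her own standardized noise, a grader's utility is independent of her bias and
 non-decreasing in her reliability.
 \item A counterexample to monotonicity under a fourth convention, in which
 leave-one-out scores are compared with the final grade instead of the true score
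 (Proposition~\ref{prop:literal}).
\end{itemize}

Why is one identity enough? The error of a weighted average is the weighted sum
of the errors divided by the total weight. Suppose that a grader halves her
noise. Her de-biased error is halved, and \PEQA\ doubles her weight. The weighted
sum therefore stays where it was, while the total weight grows. So the error of
every average that includes her keeps its sign and shrinks. Shrinking errors in
this way cannot raise a rival's grade after regrading, and it cannot lower an
accuracy reward.

\subsection{Related Work}

Three lines of work bear on this paper. The first and closest is that of
\citet{cjn}, to whom the mechanism and the theorem are due. The ingredients of
our proof are also theirs. They standardize the noise as we do, and they point
out, when motivating their uniqueness theorem, that the scale of the noise
cancels from the numerator. Step~3 of their proof contains a formula equivalent
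to our identity~\eqref{eq:key} for the full set of graders, and our
regrouping~\eqref{eq:regroup} is a rearrangement of their Step~4. Our
contribution is to see that the identity, applied at fixed noise to every subset
of the graders, controls grades and payments together. We also supply the
argument for strictness. All numbering and comparisons refer to the arXiv text. A
journal version has appeared \citep{cjn-jair}; we have not been able to compare
our proof with the one printed there. We know of no proof by other authors.

The second line supplies the model and the payments. The description of a grader
by bias and reliability comes from \citet{piech}. Payment by marginal
contribution goes back to \citet{vickrey}, \citet{clarke}, and \citet{groves},
and \citet{cai} use payments in that spirit to buy precise data from strategic
sources.

The third line supplies the technique. The quantity that stays fixed in our proof
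is a studentized error, whose invariance under shifts and rescalings is familiar
from the statistic of \citet{student}. Comparing two distributions by building
them from the same noise is a standard coupling \citep{lindvall}. No result from
any of these works is assumed below.

\section{Peer-grading Mechanism}
\label{sec:model}

\subsection{Definition}

The set $N=\{1,\dots,n\}$ indexes the students and also their papers. Paper $j$
is marked by a set $G(j)\subseteq N\setminus\{j\}$ of graders. The instructor
knows the true scores of the probes. We write $P_i$ and $NP_i$ for the probes and
the non-probes marked by $i$. We need only that $|P_i|\geq 2$ and
$NP_i\neq\emptyset$, which the assignment rule of \PEQA\ guarantees.

\subsection{Model of the True and Reported Scores}

Paper $j$ has a true score $y_j\in\mathbb{R}$, drawn from a prior with mean $\mu$
and variance $1/\gamma$, where $\gamma>0$. Grader $i$ picks a \emph{bias}
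$b_i\in\mathbb{R}$ and a \emph{reliability} $\tau_i>0$. On each of her papers,
probe or not, she reports
\begin{equation}
\label{eq:report}
 \tilde y_j^{(i)} = y_j+b_i+\frac{m_{ij}}{\sqrt{\tau_i}}.
\end{equation}
The \emph{standardized noises} $m_{ij}$ are independent of one another and of the
true scores. Their law has a density, mean $0$, variance $1$, and support
$\mathbb{R}$, and it does not depend on $(b_i,\tau_i)$.\footnote{\citet{cjn}
denote the law of the report by $\mathcal{F}(y_j+b_i,1/\tau_i)$, and their proof
uses it in the location-scale form~\eqref{eq:report}. We do not need their
assumption that the density is differentiable. We omit the value $\tau_i=0$, at
which no law is defined.}

\subsection{Scores and Rewards}

Let $\hat b_i$ and $1/\hat\tau_i$ be the sample mean and the sample variance of
the probe errors $(\tilde y_j^{(i)}-y_j)_{j\in P_i}$. The mechanism is defined
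when all these sample variances are positive. This has probability one, and we
consider only such realizations.

\begin{definition}[Score and Reward]
\label{def:reward}
For a non-probe paper $j$ and a set $S\subseteq G(j)$, the \emph{score} computed
from $S$ is
\begin{equation}
\label{eq:score}
 r_j^S=\frac{\sqrt\gamma\,\mu+\sum_{k\in S}\sqrt{\hat\tau_k}\,
 \bigl(\tilde y_j^{(k)}-\hat b_k\bigr)}
 {\sqrt\gamma+\sum_{k\in S}\sqrt{\hat\tau_k}},
\end{equation}
and $r_j=r_j^{G(j)}$. Let $R:\mathbb{R}^2\to\mathbb{R}$ satisfy $R(y,y)=0$, and
$R(x,y)>R(x',y)$ whenever $|x-y|<|x'-y|$. The \emph{reward} of $S$ is
\[
 W_j^S=\chi_j^S\,R(r_j^S,y_j),
\]
where the switch $\chi_j^S$ follows one of three conventions, fixed in advance:
\[
 \text{(a) }\ \chi_j^S=1,\qquad
 \text{(b) }\ \chi_j^S=\mathbf{1}[r_j^S<y_j],\qquad
 \text{(c) }\ \chi_j^S=\mathbf{1}[r_j<y_j].
\]
We abbreviate $W_j=W_j^{G(j)}$ and $W_j^{(-k)}=W_j^{G(j)\setminus\{k\}}$.
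\end{definition}

The switch is there because an over-marked paper is never sent for regrading, and
the original work treats that case in more than one way. Convention~(a) is
Definition~1 of \citet{cjn}. Convention~(b) is the one in Steps~3 and~4 of their
proof, where a score above the truth has reward zero. Convention~(c) sets all
rewards to zero on a paper that is not regraded, following Definition~2.1 of an
earlier version \citep{cjn-early}. It uses only true scores that the instructor
actually sees.

\section{Incentives and Design Desiderata}
\label{sec:desiderata}

\paragraph{Individual Preferences.}
Student $i$ receives a final grade $g_i$ for her exam and a performance score
$t_i$ for her marking. Her utility is
\begin{equation}
\label{eq:utility}
 u_i=g_i+t_i-\sum_{k\neq i}w_{ik}\,(g_k+t_k),\qquad w_{ik}\geq 0.
\end{equation}
We write $\E_i$ for the expectation over her own noise
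$m_i=(m_{ij})_{j\in P_i\cup NP_i}$, with all true scores and all reports of the
other graders held fixed. The next two definitions compare expected utilities,
which, as is implicit in the original, are taken to be finite.

\begin{definition}[Ex-Post Bias Insensitivity (EPBI)]
A mechanism is EPBI if $\E_i u_i$ does not depend on $b_i$, for every grader $i$,
every $\tau_i$, all true scores, and all reports of the others.
\end{definition}

\begin{definition}[Ex-Post Reliability Monotonicity (EPRM)]
A mechanism is EPRM if $\E_i u_i$ is strictly increasing in $\tau_i$, for every
grader $i$, every $b_i$, all true scores, and all reports of the others.
\end{definition}

The biases and reliabilities of the other graders affect $u_i$ only through their
reports, so they are arbitrary as well.

\section{The \PEQA\ Mechanism}
\label{sec:peqa}

Given a constant $\alpha>0$, the mechanism proceeds as follows.
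\begin{enumerate}[noitemsep,leftmargin=*]
 \item A probe $j$ gets the grade $g_j=y_j$. A non-probe $j$ gets the provisional
 score $r_j$.
 \item A student with $r_j<y_j$ asks for regrading and obtains $y_j$. The final
 grade of a non-probe is therefore $g_j=\max\{r_j,y_j\}$.
 \item Grader $k$ gets the performance score
 $t_k=\alpha\sum_{j\in NP_k}\bigl(W_j-W_j^{(-k)}\bigr)$.
\end{enumerate}

\section{Properties of \PEQA}
\label{sec:properties}

The first conclusion below is Theorem~1 of \citet{cjn}. The second is what our
proof adds.

\begin{theorem}
\label{thm:main}
In the model above, fix any $\alpha>0$ and any of the conventions (a)--(c), and
suppose that $\sum_{k\neq i}w_{ik}\leq 1$ for all $i\in N$. Then \PEQA\ is EPBI
and EPRM. Moreover, for all true scores, all reports of the others, and each
realization of $m_i$, the utility $u_i$ is independent of $b_i$ and
non-decreasing in $\tau_i$.
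\end{theorem}

Intuitively, a more reliable grader pulls scores toward the truth. This trims the
undeserved marks of her rivals and raises the rewards. Her co-graders are paid
out of the same rewards, and the bound on the weights ensures that her dislike of
their gains never outweighs her own.

\begin{proof}
Fix $i$, the true scores, the reports of the others, and $m_i$. Call a quantity
\emph{constant} if it does not depend on $(b_i,\tau_i)$.

\medskip\noindent
\textbf{Step 1: Bias cancels, and reliability shrinks every error.}
Let $\bar m$ and $s>0$ be the sample mean and the sample standard deviation of
$(m_{ij})_{j\in P_i}$. By~\eqref{eq:report}, we have
$\hat b_i=b_i+\bar m/\sqrt{\tau_i}$ and $\sqrt{\hat\tau_i}=\sqrt{\tau_i}/s$.
Subtracting $y_j$ from~\eqref{eq:score} gives, for $j\in NP_i$ and
$i\in S\subseteq G(j)$,
\begin{equation}
\label{eq:key}
 r_j^S-y_j
 =\frac{A_j^S+\sqrt{\hat\tau_i}\,\bigl(\tilde y_j^{(i)}-\hat b_i-y_j\bigr)}
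       {B_j^S+\sqrt{\hat\tau_i}}
 =\frac{A_j^S+(m_{ij}-\bar m)/s}{B_j^S+\sqrt{\tau_i}/s}.
\end{equation}
Here $A_j^S$ and $B_j^S>0$ collect the terms of the prior and of the other
graders in $S$, so they involve none of $b_i,\tau_i,m_i$. Scores computed without
$i$ are constant. Thus no score depends on $b_i$, and neither does $u_i$. This
proves EPBI.

The last numerator in~\eqref{eq:key} is constant, and its denominator is positive
and strictly increasing in $\tau_i$. So as $\tau_i$ grows, every error keeps its
sign and weakly decreases in absolute value. Hence every switch is constant,
every $g_j$ is non-increasing, and every $W_j^S$ is non-decreasing. Also, $g_i$
and every $W_j^{(-i)}$ are constant.

\medskip\noindent
\textbf{Step 2: Shrinking the errors raises the utility.}
Collect the terms of~\eqref{eq:utility} paper by paper. With $k$ ranging over
$G(j)\setminus\{i\}$, we get
\begin{equation}
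\label{eq:regroup}
 u_i=\text{constant}+\sum_{j\in NP_i}\bigl(\alpha V_j-w_{ij}\,g_j\bigr),
 \qquad
 V_j=\Bigl(1-\sum_k w_{ik}\Bigr)W_j+\sum_k w_{ik}\,W_j^{(-k)}.
\end{equation}
By the bound on the weights, $V_j$ is a convex combination of rewards $W_j^S$
with $i\in S$. By Step~1, $u_i$ is therefore non-decreasing in $\tau_i$.

For strictness, pick $j\in NP_i$ and consider the event
$m_{ij}<\bar m-s\max_{S\ni i}A_j^S$. It has positive probability, because
$m_{ij}$ has full support and is independent of $(\bar m,s)$. On this event all
the errors~\eqref{eq:key} for paper $j$ are negative. Their switches then equal
$1$ and their rewards increase strictly with $\tau_i$, as do $V_j$ and $u_i$.
Taking $\E_i$ proves EPRM.
\end{proof}

Since the comparison holds for each realization, $\E_i\,\phi(u_i)$ is independent
of $b_i$ and non-decreasing in $\tau_i$ for every non-decreasing $\phi$ for which
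it exists. The weak incentive thus holds whatever the grader's attitude to risk.
As \citet{cjn} also note, EPBI needs no bound on the weights, and for EPRM it is
enough to bound the sum over the co-graders of each paper. Finally,
\eqref{eq:key} gives
$|r_j^S-y_j|\leq |A_j^S|/B_j^S+|m_{ij}-\bar m|/\sqrt{\tau_i}$, so expected
utilities are automatically finite for the quadratic reward $R(x,y)=-(x-y)^2$.

One further reading of the mechanism remains. Step~6 of Algorithm~1 in
\citet{cjn} treats an unchallenged score as the true score. If this substitution
is made in the leave-one-out rewards too, we obtain
\[
 \text{(d) }\ W_j^S=R(r_j^S,g_j).
\]
Now $W_j^{(-i)}$ depends on $\tau_i$ through $g_j$. The original proof takes
$W_j^{(-i)}$ to be independent of $\tau_i$, so it does not cover~(d). The next
result, proved in Appendix~\ref{app}, shows that the theorem cannot be extended
to this reading.

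\begin{proposition}
\label{prop:literal}
Under convention (d), with $R(x,y)=-(x-y)^2$ and all $w_{ik}=0$, \PEQA\ is EPBI
but not EPRM.
\end{proposition}

\section{Conclusion}

The main guarantee of \PEQA\ rests on one fact: at fixed standardized noise, a
grader's choices enter the error of a score only through its denominator. Under
conventions (a)--(c), and with competitive weights that sum to at most one, this
fact gives both EPBI and EPRM. An instructor who learns true scores only from
probes and regrading requests can secure the guarantee by using convention~(c).
We have not addressed the uniqueness and costly-effort theorems of \citet{cjn}.

\appendix

\section{Omitted Proof}
\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:literal}]
Identity~\eqref{eq:key} does not involve the rewards. So no score depends on
$b_i$, and EPBI holds as before.

Fix a grader $i$, the reports of the others, and the true scores outside $NP_i$.
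For each $j\in NP_i$, take $y_j$ so large that
$a_j=y_j-r_j^{G(j)\setminus\{i\}}>0$. Put $e_j=r_j-y_j$ and
$x^{\pm}=\max\{\pm x,0\}$. Since $g_j=y_j+e_j^+$,
\[
 W_j-W_j^{(-i)}=-(e_j^-)^2+(a_j+e_j^+)^2=a_j^2+2a_je_j^++e_j|e_j|.
\]
Therefore
\[
 u_i=C+\alpha\sum_{j\in NP_i}\bigl(2a_je_j^++e_j|e_j|\bigr),
\]
where $C=g_i+\alpha\sum_{j\in NP_i}a_j^2$ depends on neither $\tau_i$ nor $m_i$.

Let $Z_j=sA_j^{G(j)}+m_{ij}-\bar m$. This variable is square-integrable. It is
positive with positive probability, because $m_{ij}$ has full support and is
independent of $(\bar m,s)$. By~\eqref{eq:key}, we have
$|\sqrt{\tau_i}\,e_j|\leq|Z_j|$, and $\sqrt{\tau_i}\,e_j\to Z_j$ as
$\tau_i\to\infty$. In particular,
$\sqrt{\tau_i}\,\E_i e_j^2\leq\E_i Z_j^2/\sqrt{\tau_i}\to0$. Dominated
convergence now gives
\[
 \sqrt{\tau_i}\,\bigl(\E_i u_i-C\bigr)\;\longrightarrow\;
 2\alpha\sum_{j\in NP_i}a_j\,\E_i Z_j^+\in(0,\infty).
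\]
So $\E_i u_i$ exceeds $C$ for all large $\tau_i$, and yet it tends to $C$. It
cannot be non-decreasing in $\tau_i$, and EPRM fails.
\end{proof}

\end{document}
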